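\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\mass}{\mathrm{mass}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Limits of Demand Reduction\\ for the Fault-Tolerant Facility Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Chrobak reduce fault-tolerant facility placement to the case of small demands by buying the rounded-down LP solution, less a margin of one facility per site. This preserves ratios measured against the LP. We determine what it costs against the integral optimum. On metric instances, with the residual instance solved exactly, the worst-case ratio is between $1.316$ and $1.366$. For $n$ sites, $n$ large, and any number of clients, we find the margin needed for ratio $1+\varepsilon$, up to a constant factor in the exponent, for all $0\le\varepsilon\le0.3$. For fixed $\varepsilon>0$ it is $n^{\Theta(1/\varepsilon)}$. Unless $\mathrm{P}=\mathrm{NP}$, every polynomial-time rule that buys a partial solution and leaves demands at most $n^\kappa$, for a fixed integer $\kappa\ge1$, loses a factor $1+\Omega(1/\kappa)$.
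\end{abstract}

\section{Introduction}

An instance of the \emph{Fault-Tolerant Facility Placement} problem (FTFP) has a set $\fac$ of $n$ sites and a set $\cli$ of clients. Any number of facilities may be opened at site $i$, for $f_i\ge0$ each. Client $j$ must be connected to $r_j$ distinct open facilities, which may share a site, and it pays $d_{ij}\ge0$ for each connection to site $i$. The demands $r_j$ are written in binary. The least total cost is denoted by $\OPT$. The instance is \emph{metric} if the $d_{ij}$ are distances in a metric space.

Unit demands give the uncapacitated facility location problem (UFL). A limit of one facility per site gives Fault-Tolerant Facility Location (FTFL). Making $\max_j r_j$ copies of every site turns FTFP into FTFL, but this is efficient only when the demands are small.

For metric UFL, the first constant ratio is due to Shmoys, Tardos and Aardal~\cite{STA}, and a long sequence of improvements led to Li's $1.488$~\cite{Li}. Guha and Khuller~\cite{GK} proved hardness below $\alpha=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$. Hajiaghayi, Mahdian and Mirrokni~\cite{HMM}, building on a $k$-median algorithm of OpenAI, recently attained $\alpha$, which is also the integrality gap. FTFL originates with Jain and Vazirani~\cite{JV}. Constant ratios for its metric case were given by Guha, Meyerson and Munagala~\cite{GMM}, Swamy and Shmoys~\cite{SS}, and Byrka, Srinivasan and Swamy~\cite{BSS}, the last being $1.7245$.

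FTFP was proposed by Xu and Shen~\cite{XS}. Yan and Chrobak~\cite{YC11} carried the ratio $1.7245$ over to it by a \emph{demand reduction}. They solve the LP, buy $\max\{0,\floor{y_i^*}-1\}$ facilities at each site together with suitable connections, and pass the remaining demands, which are at most $2n$, to an FTFL algorithm. Versions of this step appear in their $1.575$-approximation~\cite{YC12}, in the algorithm of Rybicki and Byrka for large demands~\cite{RB}, and in the work of Liao, Shen and Guo on sites of bounded size~\cite{LSG}. The analysis requires the second algorithm to have its guarantee \emph{relative to the LP}. We ask how far the reduction can be improved so as to do without this requirement.

\paragraph{Our results.}
Call a partial solution bought in advance a \emph{split}. It has \emph{margin} $M$ if it opens at least $\floor{y_i^*}-M$ facilities at every site. It has \emph{loss} at most $\varepsilon$ if, together with an optimal solution for the remaining demands, it costs at most $(1+\varepsilon)\OPT$.

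Section~\ref{sec:small} shows that on metric instances the worst-case loss of the split of~\cite{YC11} lies between $1-1/\alpha>0.316$ and $0.366$. The lower bound persists for all margins $o(n)$.

Our main result concerns the least margin $M(n,\varepsilon)$ that permits loss at most $\varepsilon$ on all metric instances with at most $n$ sites. For large $n$ and all $0\le\varepsilon\le0.3$ we prove, with absolute constants and logarithms to base two,
\begin{equation}\label{eq:main}
\log M(n,\varepsilon)=\Theta(\Phi(n,\varepsilon)),\qquad
\Phi(n,\varepsilon)=
\begin{cases}
\varepsilon^{-1}\log(2\varepsilon n) & \text{if } \varepsilon\ge 1/n,\\[2pt]
n\log\log\frac{4}{\varepsilon n} & \text{if } 2^{-n}\le\varepsilon<1/n,\\[2pt]
n\log n & \text{if } \varepsilon<2^{-n}.
\end{cases}
\end{equation}
The examples are in Section~\ref{sec:large}. The matching upper bound, in Section~\ref{sec:upper}, comes from an explicit rounding rule and does not use the triangle inequality. It implies that for fixed $\varepsilon>0$ \emph{any} $\rho$-approximation for FTFL yields a $(1+\varepsilon)\rho$-approximation for FTFP.

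In particular, the LP can reduce the demands to $n^\kappa$ with loss $O(1/\kappa)$ when $n,\kappa\ge7$. Section~\ref{sec:hard} shows that for fixed $\kappa$ no polynomial-time method of choosing a split improves this by more than a constant factor, unless $\mathrm{P}=\mathrm{NP}$.

Like the bound $2n$ of~\cite{YC11}, formula~\eqref{eq:main} is in terms of the number of sites, and the number of clients is unrestricted. For fixed $\varepsilon>0$ our examples have polynomially many clients. For small $\varepsilon$, a margin of $2^{\Omega(1/\varepsilon)}$ is needed already with $O(1/\varepsilon)$ sites and clients. Our lower bounds concern splits, and not every conceivable reduction to FTFL.

\paragraph{Work on proximity.}
Formula~\eqref{eq:main} is a proximity theorem for near-optimal solutions. Cook, Gerards, Schrijver and Tardos~\cite{CGST} bounded the distance between fractional and integral optima by the dimension times the largest subdeterminant, and Hochbaum and Shanthikumar~\cite{HS} treated separable convex objectives. Their argument gives our upper bound at $\varepsilon=0$ and is our starting point for $\varepsilon>0$. Del Pia and Ma~\cite{DM} study proximity to approximate solutions of concave quadratic programs; in the linear case their bound is that of~\cite{CGST}.

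Berndt, Jansen and Lassota~\cite{BJL} obtain exponential lower bounds for exact proximity by attaching a chain of equations to a half-integral gadget, and Section~\ref{sec:large} follows this plan. Lassota and Ligthart~\cite{LL} give related bounds of the form $\Omega(n)^k$. Our fastest-growing chain adapts an idea of H{\aa}stad~\cite{H94} and Alon and V\~u~\cite{AV}. The additional difficulty here is that in metric FTFP any equation can be violated at a price, and this price must be compared with the cost of the whole instance.

\section{The LP Formulation}\label{sec:lp}

With $y_i$ counting the facilities at site $i$ and $x_{ij}$ the connections from $j$ to $i$, the relaxation is
\begin{alignat}{3}
&\text{minimize}&\quad&\textstyle\sum_i f_iy_i+\sum_{i,j}d_{ij}x_{ij}\label{eq:lp}\\
&\text{subject to}&&\textstyle\sum_i x_{ij}=r_j&\quad&\forall j\in\cli,\notag\\
&&&0\le x_{ij}\le y_i&&\forall i\in\fac,\ j\in\cli.\notag
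\end{alignat}
We write $y(S)=\sum_{i\in S}y_i$ and $a^+=\max\{a,0\}$. For each client $j$, fix an order of the sites by nondecreasing $d_{ij}$, and let $P_{ij}$ be the set of sites before $i$. Given a feasible $y$, a cheapest assignment is
\begin{equation}\label{eq:greedy}
x_{ij}(y)=\min\{y_i,\,(r_j-y(P_{ij}))^+\},
\end{equation}
which is integral when $y$ is. We therefore identify a solution with its vector $y\ge0$. Its cost is
\begin{equation}\label{eq:cost}
\cost(y)=\sum_i f_iy_i+\sum_j\int_0^\infty\bigl(r_j-y(\{i:d_{ij}\le t\})\bigr)^+\,dt,
\end{equation}
and this is finite exactly when $y$ is feasible. Throughout, $y^*$ is an optimal fractional solution and $x^*=x(y^*)$.

Formally, a \emph{split} is an integral pair $(\hat x,\hat y)$ with $0\le\hat x_{ij}\le\hat y_i$ and $\sum_i\hat x_{ij}\le r_j$. Its \emph{residual instance} has the same sites, clients and costs, and demands $r_j-\sum_i\hat x_{ij}$. Its \emph{value} is the objective~\eqref{eq:lp} at $(\hat x,\hat y)$ plus the integral optimum of the residual instance. The loss is at most $\varepsilon$ if the value is at most $(1+\varepsilon)\OPT$. The split of~\cite{YC11} is $\hat y_i=(\floor{y_i^*}-1)^+$, $\hat x_{ij}=\min\{\floor{x_{ij}^*},\hat y_i\}$.

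The value of a split is at least $\cost(w)$ for some integral $w\ge\hat y$, and a complete solution is itself a split. So $M(n,\varepsilon)$ is the least integer $M\ge0$ such that, for every metric instance with at most $n$ sites and every $y^*$, some integral solution $w$ satisfies
\[
\cost(w)\le(1+\varepsilon)\OPT\qquad\text{and}\qquad w_i\ge\floor{y_i^*}-M\quad\forall i\in\fac .
\]
Our examples work for every choice of $y^*$, so they do not rely on tie-breaking.

\section{A 1.316 Lower Bound for Small Margins}\label{sec:small}

We first show that a small margin loses a constant factor, even with an exact algorithm for FTFL.

\begin{theorem}\label{thm:small}
(a) For each $\eta>0$ there is $\delta>0$ such that, for all large $n$, some metric instance with $n$ sites has the following property. For every $y^*$, every integral solution $w$ with $w_i\ge\floor{y_i^*}-\delta n$ for all $i$ costs at least $(2-1/\alpha-\eta)\OPT$.

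(b) On metric instances, the split of~\cite{YC11} has value at most $(2-1/\gamma)\OPT$, where $\gamma$ is the integrality gap of~\eqref{eq:lp} for metric FTFP.
\end{theorem}

Since $\gamma\le1.575$~\cite{YC12}, the worst-case ratio lies between $1.316$ and $1.366$. The two bounds coincide if FTFP has the same integrality gap as UFL.

\begin{proof}
For (b), let $A$ be the cost of the split itself and $R$ the residual optimum. The pair $(x^*-\hat x,y^*-\hat y)$ is feasible for the residual LP~\cite[Section~3]{YC11}, so $R\le\gamma(\OPT-A)$. Also $R\le\OPT$, because no demand has increased. Averaging with weights $1/\gamma$ and $1-1/\gamma$ gives $A+R\le(2-1/\gamma)\OPT$.

For (a), we start from the gap instance of Guha and Khuller~\cite{GK} (see also~\cite[Appendix~C]{HMM}). Let $H$ be a set of $h$ sites, let $S$ range over its $m=\binom hs$ subsets of size $s$, and put $f=(\alpha-1)ms/h$. Define
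\[
c(y)=f\,y(H)+\sum_S\bigl(1+2(1-y(S))^+\bigr).
\]
Let $L$ and $G$ be the minima of $c$ over real and over integral $y\ge0$, respectively. Clearly $L\ge m$, and $y\equiv1/s$ gives $L\le\alpha m$.

If an integral $y$ is positive on a fraction $\beta$ of $H$, then the fraction of sets with $y(S)=0$ is within $s^2/h$ of $(1-\beta)^s$. Also $(1-\beta)^s-e^{-\beta s}\to0$ uniformly in $\beta\in[0,1]$. Taking $s$ large and then $h$ large, we get
\[
G/m\ \ge\ \min_{\zeta\ge0}\bigl((\alpha-1)\zeta+1+2e^{-\zeta}\bigr)-o(1)\ =\ \alpha^2-o(1),
\]
the minimum being at $\zeta=\alpha$. Given a small rational $\delta>0$, fix $s$ and $h$ with $G/L\ge\alpha-\delta$ and $G\ge1/\delta$. Put $\varphi=(1-\delta)(G-L)>0$ and $N=n-h-1$, where $n$ is large enough that $N\ge h$.

The instance has three kinds of sites: those of $H$, at cost $Nf+\varphi$ each; $N$ \emph{private} sites, at cost $G-m$ each; and one \emph{depot}, at cost $\varphi$. For each $\ell\le N$ and each $S$ there is a client of demand $1$, at distance $1$ from the sites of $S$ and from the $\ell$th private site. One further client has demand $N$ and is at distance $1$ from all sites. Every other site--client distance is $3$. Two sites, or two clients, are at distance $2$. This is a metric.

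Write a solution as $(y,z,t)$ for the three kinds of sites, and let $Z=\sum_\ell z_\ell$. It is feasible exactly when $y(H)+Z+t\ge N$, and then its cost is
\begin{equation}\label{eq:gk}
N+\varphi\,(y(H)+t)+\sum_{\ell=1}^N\Gamma(y,z_\ell),
\end{equation}
where $\Gamma(y,\zeta)=f\,y(H)+(G-m)\zeta+\sum_S\bigl(1+2(1-\zeta-y(S))^+\bigr)$.

\emph{Fractional solutions.} For $\zeta<1$ we have $\Gamma(y,\zeta)=G\zeta+(1-\zeta)\,c(y/(1-\zeta))$. For $\zeta\ge1$ we have $\Gamma(y,\zeta)\ge m+(G-m)\zeta$. In both cases $\Gamma(y,\zeta)\ge L+(G-L)\zeta$. Hence~\eqref{eq:gk} is at least
\[
N(1+L+\varphi)+\delta(G-L)Z .
\]
The cost $N(1+L+\varphi)$ is attained by $z=0$, a minimizer $y$ of $c$, and $t=N-y(H)$. This $t$ is nonnegative because a minimizer of $c$ has no entry above $1$. So in every fractional optimum $Z=0$, $y$ minimizes $c$, and $t\ge N-h$.

\emph{Integral solutions.} Opening just the $N$ private sites shows that $\OPT\le N(G+1)$. For integral $y$ and $\zeta$ we always have $\Gamma(y,\zeta)\ge G$, so an integral solution costs at least $NG+\varphi t$. The margin condition forces $t\ge N-h-\delta n\ge(1-2\delta)N$ for large $n$. The ratio to $\OPT$ is then at least
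\[
\frac{G+(1-\delta)(1-2\delta)(G-L)}{G+1}\ \ge\ 2-\frac1\alpha-O(\delta).\qedhere
\]
\end{proof}

\section{Lower Bounds for Large Margins}\label{sec:large}

This section proves the lower bound in~\eqref{eq:main}.

\begin{theorem}\label{thm:lower}
For all large $n$ and all $0\le\varepsilon\le0.3$, we have $\log M(n,\varepsilon)=\Omega(\Phi(n,\varepsilon))$.
\end{theorem}

A margin of $n$ defeats the previous example, so one might hope that a fixed polynomial margin makes the loss vanish. To refute this, we create a disagreement of one facility between the fractional and integral optima and magnify it in $k$ stages. Breaking the chain at any stage will cost a noticeable fraction of $\OPT$.

\paragraph{From equations to instances.}
A \emph{system} is a finite list of equations $y(S_e)=r_e$ on a set $V=\bigcup_eS_e$ of variables, with integers $r_e\ge0$ and rational weights $\mu_e>0$. Put
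\[
\mass=\sum_e\mu_er_e,\qquad \err(y)=\sum_e\mu_e\,|y(S_e)-r_e| .
\]
Choose rational \emph{scales} $\lambda_e>0$ such that $\lambda_e\le2\lambda_{e'}$ whenever $S_e$ meets $S_{e'}$. Unless stated otherwise, all scales are $1$. Choose a positive integer $N$ making every $N\mu_e/\lambda_e$ an integer.

\begin{lemma}\label{lem:encode}
There is a metric instance, whose sites are $V$ and one more site called the hub, in which every solution $y$ has $\cost(y)\ge N(3\,\mass+\err(y))$. Equality holds if the hub has at least $\max_er_e$ facilities.
\end{lemma}

\begin{proof}
For each equation $e$ create a point holding $N\mu_e/\lambda_e$ clients of demand $r_e$ (none if $r_e=0$). Join it to the sites of $S_e$ by edges of length $2\lambda_e$ and to the hub by an edge of length $4\lambda_e$. Use the shortest-path metric. The hub is free, and $f_i=N\sum_{e:\,i\in S_e}\mu_e$ for $i\in V$.

A path from $e$ that visits a site of $S_e$ and continues to another site passes through some $e'$ with $\lambda_{e'}\ge\lambda_e/2$. Its length is at least $2\lambda_e+4\lambda_{e'}\ge4\lambda_e$. So $e$ is at distance $2\lambda_e$ from each site of $S_e$, at distance $4\lambda_e$ from the hub, and at distance at least $4\lambda_e$ from all other sites. Together with its share of the opening costs, $e$ contributes at least
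\[
N\mu_e\bigl(y(S_e)+2r_e+2(r_e-y(S_e))^+\bigr)=N\mu_e\bigl(3r_e+|y(S_e)-r_e|\bigr),
\]
with equality if the hub has at least $r_e$ facilities.
\end{proof}

\paragraph{Chains.}
An \emph{amplifier} has a size $s$, an integer gain $g\ge2$ and a price $\pi$. Given an input variable $u$ and an integer $D\ge1$, it supplies a system of mass at most $\pi$ in $u$ and $s$ new variables, one of which is the output $u'$. We require:
\begin{itemize}
\item[(A1)] For each $u\in\{0,D\}$ the system has a unique solution. This solution is nonnegative and integral, and has $u'=gu$.
\item[(A2)] Every real vector has error at least $|u'/(gD)-u/D|$.
\end{itemize}
A \emph{chain of length $k$} starts from a variable $u_0$. For $\ell=1,\dots,k$, it applies the amplifier to $u_{\ell-1}$ with $D=g^{\ell-1}$ and calls the output $u_\ell$. It ends with a new variable $t$ and the equation $u_k+t=g^k$, of weight $g^{-k}$.

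The chain adds $ks+1$ variables and mass at most $k\pi+1$. For $u_0\in\{0,1\}$ it has a unique solution, which is nonnegative and integral and has $t=(1-u_0)g^k$. By (A2) and the triangle inequality, the error of the chain is always at least
\begin{equation}\label{eq:chain}
|u_0+t/g^k-1| .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose an amplifier with parameters $s,g,\pi$ exists. If $k\ge1$, $n\ge ks+6$ and $\varepsilon<1/(6k\pi+44)$, then $M(n,\varepsilon)>g^k/2$.
\end{lemma}

\begin{proof}
Start with the equation $u_0=0$, of weight $1$, and the three equations
\[
a_1+a_2+u_0=1,\qquad a_2+a_3+u_0=1,\qquad a_1+a_3+u_0=1,
\]
of weight $2$ each. Attach a chain of length $k$ and apply Lemma~\ref{lem:encode}. There are $ks+6$ sites, and $\mass\le k\pi+7$.

The only vector of error zero has $u_0=0$, $a_1=a_2=a_3=1/2$ and $t=g^k$, and it is nonnegative. So every $y^*$ opens $g^k$ facilities at $t$. Setting $u_0=1$ and $a_1=a_2=a_3=0$, and solving the chain, gives an integral vector of error $1$. Thus $\OPT\le N(3\,\mass+1)$.

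Now take a nonnegative integral vector with $t\ge g^k/2$. If $u_0=0$, one of the three displayed equations fails by parity, and the error is at least $2$. If $u_0\ge1$, the first equation contributes at least $1$, and the chain contributes at least $1/2$ by~\eqref{eq:chain}. The ratio to $\OPT$ is therefore at least
\[
\frac{3\,\mass+3/2}{3\,\mass+1}\ \ge\ 1+\frac1{6k\pi+44}.\qedhere
\]
\end{proof}

We need two amplifiers. The first is cheap, and the second has superexponential gain.

\begin{lemma}\label{lem:fan}
For each integer $b\ge2$ there is an amplifier of size $b+1$, gain $b$ and price $2$.
\end{lemma}

\begin{proof}
Use the equations $u+\xi_i=D$ for $i=1,\dots,b$, and $\sum_i\xi_i+u'=bD$. Give each the weight $1/(bD)$. The mass is $2$, and (A1) is immediate. Subtracting the first $b$ equations from the last leaves $u'-bu=0$, so (A2) follows from the triangle inequality.
\end{proof}

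For $b=2$, the equations of stage $\ell$ have weight $2^{-\ell}$. We may then use the \emph{halving scales}: $\lambda_e=\mu_e$ in the chain, and $\lambda_e=1$ elsewhere. With these scales and $N=1$, the instance in Lemma~\ref{lem:chain} has only $3k+6$ sites and $3k+7$ clients, yet margin $2^{k-1}$ has loss at least $1/(12k+44)$.

\begin{lemma}\label{lem:fast}
For each power of two $T\ge2$ there is an amplifier of size $8T+3$, gain at least $T^{T/2}$ and price $2^{200T^2}$.
\end{lemma}

\begin{proof}
As in~\cite{H94,AV}, we use the Fourier expansion of a subcube. Let $T=2^m$, and list the subsets $X_0=\emptyset,X_1,\dots,X_{T-1}$ of $\{1,\dots,m\}$ by nondecreasing size. Take an unknown $\xi_Y$ for each subset $Y$, and abbreviate $U_h=\sum_{Y\supseteq X_h}\xi_Y$. With further unknowns $\omega_0,\dots,\omega_{T-1}$, consider the $2T$ equations
\[
\omega_h=\sum_Y(-1)^{|X_h\setminus Y|}\xi_Y\quad(h\ge0),\qquad
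U_0=u,\qquad U_h=2\omega_{h-1}\quad(h\ge1).
\]
The sum $\sum_{X\subseteq X_h}(-1)^{|X\setminus Y|}$ is $2^{|X_h|}$ if $X_h\subseteq Y$, and $0$ otherwise. So, by a unitriangular transformation, the first group of equations is equivalent to $\sum_{l:\,X_l\subseteq X_h}\omega_l=2^{|X_h|}U_h$ for all $h$. Given the other equations, this says that
\[
\omega_0=u,\qquad \omega_h=2^{|X_h|+1}\omega_{h-1}-\sum_{l:\,X_l\subsetneq X_h}\omega_l\quad(h\ge1).
\]
The map $\xi\mapsto U$ is also integral and unitriangular. Hence for each real $u$ there is a unique solution, equal to $u$ times a fixed integer vector.

For $u=1$ we claim that $\omega_h\ge2^{|X_h|}\omega_{h-1}$ for all $h\ge1$. By induction the earlier terms are positive and at least double at each step, so their sum is at most $2\omega_{h-1}$. The claim follows from $2^{|X_h|+1}-2\ge2^{|X_h|}$. Thus the output $u'=\omega_{T-1}$ equals $gu$ with $g\ge2^{\sum_h|X_h|}=T^{T/2}$.

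Next we make all coefficients $0$ or $1$. For each of the $2T+1$ variables $\eta$, including $u$, add variables $\eta_1,\eta_2,\eta_3$ and the equations $\eta+\eta_1=0$, $\eta_1+\eta_2=0$, $\eta_2+\eta_3=0$. Move all terms of the original equations to the left, and replace $-\eta$ by $\eta_1$ and $-2\eta$ by $\eta_1+\eta_3$. The result has the form $Bx+uc=0$, where $B$ is a square $0/1$ matrix of order $s=8T+3$ and $c$ is a $0/1$ vector. Its unique solution is $x=u\sigma$ with $\sigma$ integral. So $B$ is nonsingular, and by Cramer's rule the entries of $\sigma$ and $B^{-1}$ are at most $s!$ in absolute value.

Finally we shift the variables. Let $\sigma^-_i=(-\sigma_i)^+$. The amplifier is the system
\[
By+uc=D\,B\sigma^-,
\]
with weight $s!/(gD)$ on each equation. Its solution $y=u\sigma+D\sigma^-$ is nonnegative and integral for $u\in\{0,D\}$. The output is not shifted, since $g>0$. This proves (A1).

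For arbitrary $u$ and $y$, let $\rho=By+uc-DB\sigma^-$. Then $y-u\sigma-D\sigma^-=B^{-1}\rho$, so $|u'-gu|\le s!\,\|\rho\|_1$. This proves (A2). Each right-hand side is an integer between $0$ and $s\cdot s!\,D$, so the mass is at most $(s\cdot s!)^2\le s^{2s}\le2^{200T^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $0.01<\varepsilon\le0.3$, then $\Phi=O(\log n)$, and Theorem~\ref{thm:small}(a) with $\eta=0.01$ gives $M(n,\varepsilon)=\Omega(n)$.

If $1/n\le\varepsilon\le0.01$, take $k=\floor{1/(100\varepsilon)}\ge1/(200\varepsilon)$ and $b=\floor{(n-6)/k}-1\ge48\varepsilon n$. Since $12k+44\le56k<1/\varepsilon$, Lemmas~\ref{lem:chain} and~\ref{lem:fan} give
\[
M(n,\varepsilon)>b^k/2\ge(2\varepsilon n)^{1/(200\varepsilon)} .
\]

If $\varepsilon<1/n$, let $E=\min\{n,\log\frac1{\varepsilon n}\}$, with $E=n$ for $\varepsilon=0$. Then $\Phi=\Theta(n\log(2+E))$. When $E<808$, it suffices that $M(n,\varepsilon)\ge M(n,1/n)\ge2^{n/200}$. Otherwise let $T\ge2$ be the largest power of two with $202T^2\le E$, and let $k=\floor{(n-6)/(8T+3)}\ge n/(20T)$. For $\pi=2^{200T^2}$ we have $6k\pi+44\le50n\pi<2^En$, while $\varepsilon\le2^{-E}/n$. Lemmas~\ref{lem:chain} and~\ref{lem:fast} now give
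\[
\log M(n,\varepsilon)>\frac{kT}{2}\log T-1\ge\frac n{40}\log T-1=\Omega(n\log(2+E)).\qedhere
\]
\end{proof}

\section{A Reduction with Matching Margins}\label{sec:upper}

We now show that these examples are the worst possible, up to the constant in the exponent.

\begin{theorem}\label{thm:upper}
Let $(\varepsilon,K)$ be one of the following pairs:
\begin{itemize}
\item[(a)] $\varepsilon=6/k$ and $K=\ceil{(2+2n/k)^k}$, for an integer $1\le k\le6n$;
\item[(b)] $\varepsilon=2^{-T}/n$ and $K=(2T)^{32n}$, for an integer $1\le T\le n$;
\item[(c)] $\varepsilon=0$ and $K=n^{n+1}$.
\end{itemize}
For every instance with $n$ sites, metric or not, and every $y^*$, there is an integral solution $w$ with $\cost(w)\le(1+\varepsilon)\OPT$ and $\|w-y^*\|_\infty\le K$. Moreover, the split
\begin{equation}\label{eq:split}
\hat y_i=(\floor{y_i^*}-4nK)^+,\qquad \hat x_{ij}=\min\{\hat y_i,\ (\floor{x_{ij}^*}-nK)^+\}
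\end{equation}
has loss at most $\varepsilon$ and residual demands at most $5n^2K$.
\end{theorem}

The upper bound in~\eqref{eq:main} follows. In the three ranges of $\varepsilon$, use (a) with $k=\ceil{6/\varepsilon}$, (b) with $T=\ceil{\log\frac1{\varepsilon n}}$, and (c), respectively.\footnote{Instances with fewer than $n$ sites are covered too, since the proof uses only $|\fac|\le n$.}

The idea is to follow an integral optimum at the sites where it is close to $y^*$, and to follow $y^*$ elsewhere. The two parts must be joined with some spare facilities. We choose where to join them by averaging, as in the shifting technique~\cite{HM}.

Fix an optimal integral solution $z$. Put $v=y^*-z$ and $a_i=|v_i|$. Since $a_i\le y_i^*+z_i$,
\begin{equation}\label{eq:budget}
\textstyle\sum_if_ia_i\le2\,\OPT .
\end{equation}
Call $(p,q)\in\mathbb Z^\fac\times\mathbb R^\fac$ an \emph{exchange} if $p+q\ge v$ and
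\begin{equation}\label{eq:exch}
\min\{p(S),q(S)\}\ge\min\{0,v(S)\}\qquad\forall S\subseteq\fac .
\end{equation}
Its \emph{excess} at site $i$ is $p_i+q_i-v_i$.

\begin{lemma}\label{lem:exch}
For every exchange, $w=z+p$ is an integral solution with $w-y^*=p-v$ and $\cost(w)\le\OPT+\sum_if_i(p_i+q_i-v_i)$.
\end{lemma}

\begin{proof}
Applying~\eqref{eq:exch} to single sites shows that $z+p$ and $z+q$ are nonnegative. For any convex nonincreasing function $\psi$ and any $S$,
\[
\psi(p(S))+\psi(q(S))\le\psi(0)+\psi(v(S)).
\]
Indeed, if $p(S)\ge\max\{0,v(S)\}$, this follows from monotonicity and~\eqref{eq:exch}. Otherwise $p(S)$ lies between $0$ and $v(S)$, and it follows from $q(S)\ge v(S)-p(S)$ and convexity. Apply this to each integrand in~\eqref{eq:cost}, with $\psi(\zeta)=(r_j-z(S)-\zeta)^+$. We obtain
\[
\cost(z+p)+\cost(z+q)\le\cost(z)+\cost(y^*)+\textstyle\sum_if_i(p_i+q_i-v_i).
\]
So both costs on the left are finite. Since $\cost(z+q)\ge\cost(y^*)$, the lemma follows.
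\end{proof}

The next lemma is the cone decomposition of~\cite{CGST}.

\begin{lemma}\label{lem:cone}
Let $J\subseteq\fac$ and $|J|\le T$. The restriction of $v$ to $J$ is a sum $\sum_l\beta_lg_l$ of at most $T$ terms, with $\beta_l\ge0$, $g_l\in\mathbb Z^J$ and $\|g_l\|_\infty\le T^T$, such that for every $S\subseteq J$ each $g_l(S)$ is zero or has the sign of $v(S)$.
\end{lemma}

\begin{proof}
The vectors $g\in\mathbb R^J$ with this sign property form a polyhedral cone. It lies in an orthant and contains the restriction of $v$. Each extreme ray satisfies $|J|-1$ independent equations $g(S)=0$, so it is spanned by a vector of signed minors of a $0/1$ matrix. Carath\'eodory's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (c), apply Lemma~\ref{lem:cone} with $J=\fac$. Then $p=\sum_l\floor{\beta_l}g_l$ and $q=v-p$ form an exchange with no excess, and $\|p-v\|_\infty\le n^{n+1}$.

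For (a) and (b) we sort the sites into levels. Given an integer $W\ge2$, set $\theta_0=1$ and $L_0=\emptyset$, and for $h\ge1$ define
\[
L_h=\{i:a_i\le\theta_{h-1}\},\qquad n_h=|L_h\setminus L_{h-1}|,\qquad A_h=(1+n_h)\theta_{h-1},\qquad\theta_h=WA_h .
\]
The $A_h$ are integers and at least double at each step. Induction gives the first bound below, and the inequality of arithmetic and geometric means gives the second:
\begin{equation}\label{eq:levels}
a(L_h)\le A_h,\qquad\theta_k=W^k\prod_{h\le k}(1+n_h)\le\bigl(W(1+n/k)\bigr)^k .
\end{equation}

\emph{Part (a).} Take $W=2$. For each $h\le k$, write $A=A_h$ and define
\[
(p_i,q_i)=
\begin{cases}
(0,\ v_i)&\text{if } i\in L_h,\\
(\ceil{v_i},\ \min\{v_i,A\})&\text{if } i\notin L_h\text{ and } v_i>0,\\
(\min\{0,\ceil{v_i}+A\},\ 0)&\text{if } i\notin L_h\text{ and } v_i<0.
\end{cases}
\]
We check~\eqref{eq:exch}. Outside $L_h$ we have $p_i\ge v_i$ and $q_i\ge0$, and by~\eqref{eq:levels} we have $|v(S\cap L_h)|\le A$. If some $i\in S$ has $p_i<0$, then $p_i\ge v_i+A$, and so $p(S)\ge v(S)$. Otherwise $p(S)\ge0$. If some $i\in S$ has $q_i<v_i$, then $i\notin L_h$ and $q_i=A$, and so $q(S)\ge0$. Otherwise $q(S)\ge v(S)$.

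The excess is $0$ on $L_h$, and elsewhere it lies between $0$ and $\min\{a_i,A_h\}+1$. So $(p,q)$ is an exchange. Also $\|p-v\|_\infty\le A_h+1\le\theta_k\le K$.

Consider a site $i\notin L_1$, and let $\ell$ be the largest index $h\le k$ with $i\notin L_h$. Then $a_i>\theta_{\ell-1}$. Moreover $\theta_{\ell-1}\ge2^{\ell-1}\ge\ell$ and $\theta_{\ell-1}\ge\sum_{h<\ell}A_h$. The total excess at $i$ over the $k$ exchanges is therefore at most
\[
a_i+\textstyle\sum_{h<\ell}A_h+\ell\le3a_i .
\]
By~\eqref{eq:budget} and Lemma~\ref{lem:exch}, one of these exchanges gives $\cost(w)\le(1+6/k)\OPT$.

\emph{Part (b).} Take $W=36\cdot2^TT^{T+3}$ and $k=2\ceil{n/T}\le4n/T$. Call $h\in\{1,\dots,k\}$ \emph{sparse} if $n_{h+1}\le T$. Since $\sum_hn_h\le n$, at least $n/T$ indices are sparse. For a sparse $h$, write $A=A_h$ and $Q=3T^{T+2}A$, and apply Lemma~\ref{lem:cone} to $J=L_{h+1}\setminus L_h$. Extend each $g_l$ by zeros. On $L_{h+1}$, put
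\[
p=\textstyle\sum_l(\floor{\beta_l}-A)^+g_l,\qquad q=v-p .
\]
Outside $L_{h+1}$, put $p_i=\ceil{v_i}+Q$ and $q_i=Q$.

On $J$, the vector $q$ is a combination of the $g_l$ with coefficients in $[0,A+1]$, and the coefficient of $g_l$ is at least $A$ whenever $g_l$ occurs in $p$. In particular,
\[
\textstyle\sum_{i\in L_{h+1}}|q_i|\le A+(A+1)T^{T+2}\le Q .
\]
So if $S$ contains a site outside $L_{h+1}$, then $p(S)\ge v(S)$ and $q(S)\ge0$. Now let $S\subseteq L_{h+1}$. If $p(S)=0$, then $q(S)=v(S)$. If $p(S)\ne0$, then some $g_l$ occurring in $p$ has $|g_l(S)|\ge1$. By the sign property, $q(S\cap J)$ has the sign of $p(S)$ and absolute value at least $A\ge|q(S\cap L_h)|$. Thus $p(S)q(S)\ge0$, and since $p(S)+q(S)=v(S)$, both lie between $0$ and $v(S)$. In all cases~\eqref{eq:exch} holds.

The excess at $i$ is $0$ unless $a_i>\theta_h=WA_h$, in which case it lies between $0$ and $3Q=9T^{T+2}A_h$. Since the $A_h$ at least double, its sum over the sparse indices is at most $18T^{T+2}a_i/W$. By~\eqref{eq:budget} and Lemma~\ref{lem:exch}, some sparse $h$ gives
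\[
\cost(w)-\OPT\le\frac Tn\cdot\frac{36\,T^{T+2}}{W}\,\OPT=\frac{2^{-T}}n\,\OPT .
\]
Finally $\|p-v\|_\infty\le Q+1\le\theta_k\le(W(1+T))^{4n/T}\le K$, because $W(1+T)\le(2T)^{8T}$.

\emph{The split.} Let $w$ be the solution found above and $x=x(w)$. By~\eqref{eq:greedy}, $|x_{ij}-x_{ij}^*|\le nK$. Hence~\eqref{eq:split} satisfies $\hat x\le x$ and $\hat y\le w$. We claim that $x_{ij}-\hat x_{ij}\le w_i-\hat y_i$. This is clear if $\hat x_{ij}=\hat y_i$. Otherwise $\hat y_i>0$ and $\hat x_{ij}\ge\floor{x_{ij}^*}-nK$, so
\[
x_{ij}-\hat x_{ij}\le2nK+1\le4nK-K\le w_i-\hat y_i .
\]
Therefore $(x-\hat x,w-\hat y)$ is an integral solution of the residual instance, and the value of the split is at most $\cost(w)$. Each $x_{ij}^*-\hat x_{ij}$ is at most $4nK+1$, so each residual demand is at most $5n^2K$.
\end{proof}

The solution $z$ is used only in the analysis, and~\eqref{eq:split} is computed from the LP alone. Making $5n^2K$ copies of every site turns the residual instance into an equivalent FTFL instance. This gives the following.

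\begin{corollary}
For each fixed $0<\varepsilon\le1$, any polynomial-time $\rho$-approximation algorithm for FTFL yields a polynomial-time $(1+\varepsilon)\rho$-approximation algorithm for FTFP. Here $\rho$ is a constant measured against the integral optimum. The FTFL algorithm is called once, on $n^{O(1/\varepsilon)}$ copies of the original sites, so the statement holds for the metric versions as well.
\end{corollary}

\section{Hardness for Arbitrary Splits}\label{sec:hard}

For integers $n,\kappa\ge7$, Theorem~\ref{thm:upper} gives residual demands at most $n^\kappa$ with loss at most $6/(\kappa-3)$: use (a) with $k=\kappa-3$, or (c) if this exceeds $6n$. The examples of Section~\ref{sec:large} only mislead the LP, so a stronger relaxation might conceivably do much better. We rule this out for all efficient methods.

\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be computed in polynomial time for all metric instances:
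\begin{itemize}
\item[(a)] for a fixed integer $\kappa\ge1$, a split with residual demands at most $n^\kappa$ and loss at most $1/(1300\kappa)$;
\item[(b)] a split with residual demands at most $2^{n/5}$ and loss at most $1/(10n)$.
\end{itemize}
\end{theorem}

\begin{proof}
By H{\aa}stad's theorem~\cite{H01}, the following is NP-hard. Given a CNF formula with $m$ clauses of three distinct literals each, decide whether it is satisfiable or every assignment falsifies at least $m/10$ clauses. We use such a formula in place of the starting equations of Lemma~\ref{lem:chain}.

Take the variable $u_0$, a variable $y_l$ for each literal $l$ of either sign, and a variable $\sigma_C$ for each clause $C$. Let $\nu$ be the number of these variables; we may assume $\nu\ge75$. Include the equation $u_0=0$ with weight $1$. For each clause $C=l_1\vee l_2\vee l_3$, include the four equations
\[
y_{l_i}+y_{\bar l_i}+u_0=1\quad(i=1,2,3),\qquad y_{\bar l_1}+y_{\bar l_2}+y_{\bar l_3}+\sigma_C=2,
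\]
with weight $20/m$ each. The mass so far is $100$. Consider nonnegative integral vectors.
\begin{itemize}
\item Error $1$ is always attainable, with $u_0=1$, all $y_l=0$ and all $\sigma_C=2$.
\item If the formula is satisfiable, error $0$ is attainable, with $u_0=0$.
\item In the other case, $u_0=0$ forces error at least $2$. To see this, set a Boolean variable to true when its positive literal $l$ has $y_l\ge1$. A clause whose four equations hold is then satisfied, so at least $m/10$ equations fail.
\end{itemize}

Attach a chain of length $k$ built from Lemma~\ref{lem:fan}, and apply Lemma~\ref{lem:encode}. The instance has $n=\nu+k(b+1)+2$ sites, mass $2k+101$, and $\OPT\le N(6k+304)$. Suppose we are given a split with
\begin{equation}\label{eq:hard}
\text{residual demands at most } b^k/4\qquad\text{and}\qquad\text{loss less than } 1/(24k+1216).
\end{equation}
Some optimal residual solution opens at most $b^k/4$ facilities per site. Adding it to the split gives an integral solution $w$ with $0\le w_t-\hat y_t\le b^k/4$ and $\cost(w)<\OPT+N/4$.

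If the formula is satisfiable, then $\err(w)<1/4$. So $u_0=0$, and $w_t>\frac34b^k$ by~\eqref{eq:chain}. In the other case $\err(w)<5/4$. So $u_0=1$, and $w_t<\frac14b^k$ by~\eqref{eq:chain}. Comparing $\hat y_t$ with $b^k/2$ therefore distinguishes the two cases.

It remains to choose the parameters. For (a), let $k=\kappa+1$ and $b=\max\{\nu+k+2,\ 4(k+1)^\kappa\}$. Then $n\le(k+1)b$, so $n^\kappa\le b^k/4$. Also $24k+1216<1300\kappa$, so~\eqref{eq:hard} holds. With unit scales and $N=mb^k$, the instance has polynomial size.

For (b), let $b=2$ and $k=\nu$. Then $n=4k+2$, so $2^{n/5}\le2^k/4$ and $24k+1216<10n$. Again~\eqref{eq:hard} holds. With the halving scales and $N=m$, each equation has at most $\max\{20,m\}$ clients, and all numbers have polynomially many bits.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AV} N.~Alon and V.~H.~V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79:133--160, 1997.

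\bibitem{BJL} S.~Berndt, K.~Jansen and A.~Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. arXiv:2010.09255, 2020.

\bibitem{BSS} J.~Byrka, A.~Srinivasan and C.~Swamy. Fault-tolerant facility location: a randomized dependent LP-rounding algorithm. \emph{IPCO}, 244--257, 2010.

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Programming} 34:251--264, 1986.

\bibitem{DM} A.~Del Pia and M.~Ma. Proximity in concave integer quadratic programming. arXiv:2006.01718, 2020.

\bibitem{GK} S.~Guha and S.~Khuller. Greedy strikes back: improved facility location algorithms. \emph{J. Algorithms} 31:228--248, 1999.

\bibitem{GMM} S.~Guha, A.~Meyerson and K.~Munagala. Improved algorithms for fault tolerant facility location. \emph{SODA}, 636--641, 2001.

\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian and V.~Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

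\bibitem{H94} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7:484--492, 1994.

\bibitem{H01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48:798--859, 2001.

\bibitem{HM} D.~S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM} 32:130--136, 1985.

\bibitem{HS} D.~S.~Hochbaum and J.~G.~Shanthikumar. Convex separable optimization is not much harder than linear optimization. \emph{J. ACM} 37:843--862, 1990.

\bibitem{JV} K.~Jain and V.~V.~Vazirani. An approximation algorithm for the fault tolerant metric facility location problem. \emph{APPROX}, 177--183, 2000.

\bibitem{LL} A.~Lassota and K.~Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548, 2025.

\bibitem{Li} S.~Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. \emph{Inform. and Comput.} 222:45--58, 2013.

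\bibitem{LSG} K.~Liao, H.~Shen and L.~Guo. Constrained fault-tolerant resource allocation. arXiv:1208.3835, 2012.

\bibitem{RB} B.~Rybicki and J.~Byrka. Improved approximation algorithm for fault-tolerant facility placement. arXiv:1311.6615, 2013.

\bibitem{STA} D.~Shmoys, \'E.~Tardos and K.~Aardal. Approximation algorithms for facility location problems. \emph{STOC}, 265--274, 1997.

\bibitem{SS} C.~Swamy and D.~Shmoys. Fault-tolerant facility location. \emph{ACM Trans. Algorithms} 4(4), 2008.

\bibitem{XS} S.~Xu and H.~Shen. The fault-tolerant facility allocation problem. \emph{ISAAC}, 689--698, 2009.

\bibitem{YC11} L.~Yan and M.~Chrobak. New results on the fault-tolerant facility placement problem. arXiv:1108.5471, 2011.

\bibitem{YC12} L.~Yan and M.~Chrobak. LP-rounding algorithms for the fault-tolerant facility placement problem. arXiv:1205.1281, 2012.

\end{thebibliography}

\end{document}
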